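# Black-Box Method with Small Expected DC Gap for Every Convex and Concave Splitting of a Lipschitz Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a nonsmooth objective is given as a difference $g-h$ of convex functions, linearizing $h$ yields a convex upper model. A black-box method sees only the difference and cannot form this model. We show that it can nevertheless find a point at which the model is nearly minimal. Let $f$ be $L$-Lipschitz on $\mathbb R^n$, let $f(x_0)-\inf f\le\Delta$, and let $\delta>0$ and $0<\varepsilon\le L$. We give a randomized method that uses $O(n)$ storage and an expected number $O\big(nL^2(\Delta+L\delta)\,\delta^{-1}\varepsilon^{-3}\ln(2L/\varepsilon)\big)$ of function values. For every fixed splitting $f=g-h$, the upper model at its output can be decreased within distance $\delta$ by at most $\varepsilon\delta$ in expectation. Both components may be nonsmooth, and neither the method nor the bound depends on them. We also prove three lower bounds at a small constant accuracy. Methods using function values need $\Omega(n)$ of them. Deterministic methods need exponentially many oracle calls, even with subgradients. Randomized subgradient methods admit no dimension-free bound, even if both components are $4$-Lipschitz.

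**Keywords:** Nondifferentiable optimization; nonconvex problems; DC functions; oracle complexity; proximal sampler

**AMS Subject Classification:** 65K05; 90C26; 90C56; 90C60

## 1. Introduction

The main difficulty in nonconvex nonsmooth optimization is the concave behaviour of the objective. It invalidates cutting planes, and it creates stationary points that are far from being minimizers. We study the problem

$$\begin{cases}\text{minimize} & f(x)\\ \text{subject to} & x\in\mathbb R^n,\end{cases}\tag{P}$$

where $f$ is Lipschitz continuous, bounded below and a difference of convex (DC) functions. The objective is available only as a black box.

If a splitting $f=g-h$ into convex functions is known, the concave part is harmless. Linearizing $h$ gives a convex upper model of $f$, which the *DC algorithm* (DCA, [21]) minimizes repeatedly. The decrease promised by this model, the *DC gap*, is a standard measure of its progress (see, e.g., [28]). Access to the two components also underlies the methods with stronger limit properties in [9, 15, 27].

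Without a splitting, the concave part has to be guessed from the data. Fuduli, Gaudioso and Giallombardo [10] and Gaudioso and Gorgone [11] sort subgradients by the sign of the linearization error. Karmitsa, Gaudioso and Joki [16] use the same sign to build a convex and a concave metric in their *splitting metrics diagonal bundle method* (SMDB), which needs only $O(n)$ storage. This raises the question of how much of the benefit of a true splitting a black-box method can recover.

The sign test can miss the concave part entirely. Consider

$$f(t,s)=|2t+s|-|t+s|.\tag{1}$$

On the axis $s=0$ we have $f=|t|$, with subgradients $(\pm1,0)$. A diagonal bundle method that starts on this axis and receives these subgradients stays on the axis. It never sees a negative linearization error, and it takes the origin for a minimizer. Yet the upper model of (1) decreases at rate $1/\sqrt5$ along one of the directions $\pm(-1,2)$, at every point of the plane. Replacing $f$ by $\max\{f,\|\cdot\|-10\}$ makes the level sets bounded and changes nothing on the axis.

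Known finite-time black-box guarantees do not exclude this outcome. They concern Goldstein stationarity [12], which holds at the origin in (1). It can be reached at a dimension-free cost by randomized subgradient methods [29] and, for DC functions with a bounded nonconvexity modulus, deterministically [17]. It can also be reached with $O(n\delta^{-1}\varepsilon^{-3})$ function values [20]. On the other hand, getting near a point with a small subgradient is intractable for general Lipschitz functions [19]. Greenstein and Hallak [14] obtain directional stationarity asymptotically by black-box random exploration. Their rate for DC problems calls DCA, however, and their bound for exploration alone is exponential in $n$.

In this paper we prove that the DC gap can be made small in expectation at polynomial cost, without identifying the concave part at all (Theorem 4.6). The method never sees a splitting, so its guarantee holds for each of them. The cost does not depend on the Lipschitz constants, the smoothness or the number of pieces of $g$ and $h$. Up to a logarithm of the accuracy, it has the order $n\delta^{-1}\varepsilon^{-3}$ of [20], and the same output is also approximately Goldstein stationary. To our knowledge, no polynomial black-box bound was known for the DC gap when both components are nonsmooth. We also show that randomization and some dependence on $n$ are unavoidable.

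The method is a truncated form of the proximal sampler of Lee, Shen and Tian [22], and several tools come from the sampling literature. Entropy dissipation for this sampler is studied in [4, 5], nonconvex potentials in [23], and implementations based on Gaussian concentration in [8, 13]. Conclusions are drawn from chains that have not mixed in [1, 24], and test vector fields with controlled divergence appear in [30]. A sampler for DC potentials with a known splitting is given in [25]. The new ingredient here is that a suitably regularized DCA map has nonnegative divergence, whatever the splitting.

Section 2 fixes the notation and defines the gap. Section 3 describes the method and Section 4 proves its complexity bound. Section 5 contains the lower bounds, and Section 6 concludes.

## 2. Notations and Background

We write $\|\cdot\|$ for the Euclidean norm, $a_+=\max\{a,0\}$, and $\mathcal N(y,\sigma^2I)$ for the Gaussian distribution. The Clarke subdifferential [6] is $\partial f(x)$, and the *Goldstein subdifferential* is

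$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|z-x\|\le\delta}\partial f(z).$$

A *splitting* of $f$ is a pair of convex functions $g,h:\mathbb R^n\to\mathbb R$ with $f=g-h$. For $p\in\partial h(x)$, the *upper model*

$$m_{x,p}(z)=g(z)-h(x)-p^\top(z-x)$$

is convex, majorizes $f$ and equals $f$ at $x$. The *DC gap* with radius $\delta>0$ is

$$\Gamma_\delta(x)=\Gamma^{g,h}_\delta(x)=\max_{p\in\partial h(x)}\ \max_{\|z-x\|\le\delta}\ \big\{f(x)-m_{x,p}(z)\big\}.\tag{2}$$

If $f$ is $L$-Lipschitz, then $0\le\Gamma_\delta\le L\delta$. The gap vanishes exactly when $\partial h(x)\subset\partial g(x)$, that is, at directionally stationary points.

Suppose that $x_j\to x^*$, that $h$ is differentiable at each $x_j$, and that $\Gamma_\delta(x_j)\to0$. Passing to the limit in (2) shows that every accumulation point of $\nabla h(x_j)$ lies in $\partial g(x^*)$. No convex hull is taken here, so the origin in (1) cannot be such a limit. As for DCA itself, this limit property is weaker than directional stationarity.

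We use the following standard facts, where $\mathrm{KL}$ denotes relative entropy.

- **(F1)** If $A$ is a $\theta$-Lipschitz function of a standard Gaussian vector and $\mathbb EA=0$, then $\mathbb Ee^{\lambda A}\le e^{\lambda^2\theta^2/2}$ for all real $\lambda$ [3, Theorem 5.5].
- **(F2)** Relative entropy is nonnegative and convex, satisfies the chain rule, and does not increase under a Markov kernel. Moreover, $\mathbb E_P\psi\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^\psi$ (see, e.g., [3, Chapter 4]).
- **(F3)** If $v$ is uniform on the unit sphere of $\mathbb R^l$ and $\|w\|\le1$, then $\mathbb P(|v^\top w|\ge r)\le2e^{-lr^2/2}$ for $r>0$ [2, Lemma 2.2].

## 3. Splitting-Free Sampling Method

In this section we assume only that $f(x)$ can be evaluated at any point. We explain the idea, describe the components of the method, and then state the algorithm.

**The sign of the concave part.** The following formal calculation serves only as motivation. Let $g$ and $h$ be smooth, with $g$ strongly convex. The DCA step $z(x)$ solves $\nabla g(z)=\nabla h(x)$. By convexity, it decreases the model by at most $\nabla f(x)^\top(x-z(x))$. If $x$ has a density proportional to $e^{-f/T}$, integration by parts gives

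$$\mathbb E\,\nabla f(x)^\top(x-z(x))=T\Big(n-\mathbb E\operatorname{tr}\big[\nabla^2g(z(x))^{-1}\nabla^2h(x)\big]\Big)\le nT.$$

The inequality holds because a product of two positive semidefinite matrices has nonnegative trace. Thus the unknown splitting enters only through a term of favourable sign. Sampling from $e^{-f/T}$ is intractable in general, but we shall need only a local form of equilibrium.

**Parameters and starting point.** Given $x_0$, $L$, $\Delta$, $\delta>0$ and $\varepsilon\in(0,L]$, set

$$\mu=\frac\varepsilon5,\qquad K=L+\mu,\qquad\theta^2=\frac1{8\ln(K/\mu)},\qquad T=\frac{\mu\delta}n,$$

$$\sigma=\frac{\theta T}K,\qquad N=\left\lceil\frac{K^2(\Delta+L\delta)}{\theta^2\mu^2T}\right\rceil.\tag{3}$$

Note that $K/\mu\ge6$ and $\theta^2<1/14$. The method works with

$$F(x)=f(x)+\mu\|x-x_0\|.$$

Its first point has the law $\nu_1$ with density proportional to $e^{-\mu\|x-x_0\|/T}$. To generate it, move from $x_0$ in a uniformly random direction by a gamma distributed distance with shape $n$ and mean $\delta$.

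**Level, serious and null steps.** Each iteration draws an auxiliary point $y$ near the current point. One evaluation near $y$ fixes a level $\tau$. Trial points $z\sim\mathcal N(y,\sigma^2I)$ are then accepted with probability $e^{-(F(z)-\tau)_+/T}$. In analogy with bundle methods, we call a rejection a *null step* and an acceptance a *serious step*, although a serious step may increase $f$. The accepted point has the law

$$R_{y,\tau}(dx)\ \propto\ \exp\Big(-\frac{\max\{F(x),\tau\}}T-\frac{\|x-y\|^2}{2\sigma^2}\Big)\,dx.\tag{4}$$

We write $R_y$ for the same law with $F$ in place of $\max\{F,\tau\}$.

**Algorithm.** Every draw below uses fresh randomness.

ALGORITHM 3.1

*Data:* Choose $x_0$, $L$, $\Delta$, $\delta$ and $\varepsilon$, and compute the parameters (3).

*Step 0: (Initialization)* Draw $x_1\sim\nu_1$, and draw $k^*$ uniformly from $\{1,\dots,N\}$. Set $k=1$.

*Step 1: (Auxiliary Point)* Draw $y_k\sim\mathcal N(x_k,\sigma^2I)$.

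*Step 2: (Level)* Draw $u_k\sim\mathcal N(y_k,\sigma^2I)$ and set $\tau_k=F(u_k)-T$.

*Step 3: (Trial Point)* Draw $z\sim\mathcal N(y_k,\sigma^2I)$ and an exponential variable $E$ with mean one.

*Step 4: (Null Step)* If $F(z)>\tau_k+TE$, go to Step 3.

*Step 5: (Serious Step)* Set $x_{k+1}=z$. If $k=k^*$, stop with $\hat x=x_{k+1}$. Otherwise increase $k$ by one and go to Step 1.

*Remark 1* The method stores a fixed number of vectors and needs $O(n)$ operations per evaluation. It has no line search and no subproblem. Splittings are preserved by linear changes of variables. Hence a fixed diagonal metric $D\succ0$ can be used by applying the method to $f(D^{1/2}\,\cdot)$, and the ball in (2) then becomes an ellipsoid.

## 4. Global Complexity

We analyse Algorithm 3.1 under two assumptions.

ASSUMPTION 1 The function $f:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz.

ASSUMPTION 2 The starting point satisfies $f(x_0)-\inf f\le\Delta<\infty$.

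*Remark 2* The function $F$ is $K$-Lipschitz. All iterates have densities, so any fixed locally Lipschitz function is almost surely differentiable at them. In the proofs we let the method run for all $N$ iterations and select the independent index $k^*$ afterwards.

We call a vector field $V:\mathbb R^n\to\mathbb R^n$ *admissible* if it is locally Lipschitz and

$$\|V\|\le\delta\ \text{ everywhere},\qquad\operatorname{div}V\le n\ \text{ almost everywhere}.$$

The bound on the divergence is one-sided, and no bound is imposed on the Lipschitz constant of $V$.

We first estimate the cost and the error of one iteration (Lemma 4.1) and show that the method is close to local equilibrium on average (Lemma 4.2). It follows that no admissible field is strongly correlated with the gradient at the output (Lemma 4.3). We then construct admissible fields that detect the DC gap (Lemma 4.4) and the Goldstein residual (Lemma 4.5). Theorem 4.6 combines these results.

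LEMMA 4.1 *Conditionally on $y_k=y$, the expected number of trial points in iteration $k$ is less than four, and*

$$\mathbb E\,\mathrm{KL}(R_{y,\tau_k}\|R_y)\le\frac{2\theta^2\mu^2}{K^2},\qquad\mathbb P\big(F(x_{k+1})\le\tau_k\big)\le\frac{2\mu^2}{K^2}.\tag{5}$$

*Proof.* Let $z\sim\mathcal N(y,\sigma^2I)$ be independent of $u_k$, and let $\bar F=\mathbb EF(z)$. Put

$$A=\frac{F(z)-\bar F}T,\qquad A_0=\frac{F(u_k)-\bar F}T,\qquad B=\frac{\tau_k-F(z)}T=A_0-A-1.$$

The variables $A$ and $A_0$ are independent. Both satisfy (F1), because $K\sigma/T=\theta$.

Given $u_k$, the expected number of trials is $1/\mathbb E_ze^{-(-B)_+}$. By Jensen's inequality this is at most $\mathbb E_ze^{(-B)_+}\le1+\mathbb E_ze^{-B}$. Averaging over $u_k$ gives at most $1+e^{1+\theta^2}<4$.

The law $R_y$ has density $e^{-A}/\mathbb Ee^{-A}\le e^{-A}$ with respect to the law of $z$. Take $\lambda=1/(2\theta^2)=4\ln(K/\mu)$. By (F1),

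$$\mathbb E\int e^{\lambda B}\,dR_y\le\mathbb Ee^{\lambda B-A}\le e^{-\lambda+\theta^2(\lambda^2+(1+\lambda)^2)/2}=e^{(1+\theta^2-\lambda)/2}\le\frac{2\mu^2}{K^2}.\tag{6}$$

Next, $dR_{y,\tau_k}/dR_y=e^{-B_+}/c$, where $c=\int e^{-B_+}dR_y\le1$. Jensen's inequality and the bound $B_+\le e^{\lambda B}/(e\lambda)$ give

$$\mathrm{KL}(R_{y,\tau_k}\|R_y)\le-\ln c\le\int B_+\,dR_y\le\theta^2\int e^{\lambda B}dR_y.$$

On $\{B<0\}$ the density ratio equals $1/c\ge1$. Therefore

$$R_{y,\tau_k}(B\ge0)\le R_y(B\ge0)\le\int e^{\lambda B}dR_y.$$

Both parts of (5) now follow from (6). ∎

Let $\nu_k$ be the law of $x_k$, and let $J_k$ be the joint law of $(x_{k+1},y_k)$. Define

$$D_k=\mathrm{KL}\big(J_k\ \big\|\ \nu_{k+1}(dx)\,\mathcal N(x,\sigma^2I)(dy)\big).$$

This number measures how far $y_k$ is from being a fresh Gaussian perturbation of $x_{k+1}$.

LEMMA 4.2 *We have $\frac1N\sum_{k=1}^ND_k\le3\theta^2\mu^2/K^2$.*

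*Proof.* Since $f$ is bounded below, there is a probability measure $\pi$ with density proportional to $e^{-F/T}$. Put $H_k=\mathrm{KL}(\nu_k\|\pi)$. As $d\pi/d\nu_1$ is proportional to $e^{-f/T}$,

$$H_1=\frac{\mathbb Ef(x_1)}T+\ln\mathbb Ee^{-f(x_1)/T}\le\frac{\mathbb Ef(x_1)-\inf f}T\le\frac{\Delta+L\delta}T.$$

Let $\Pi(dx,dy)=\pi(dx)\,\mathcal N(x,\sigma^2I)(dy)$. Under $\Pi$, the conditional law of $x$ given $y$ is $R_y$. We apply the chain rule to $\mathrm{KL}(J_k\|\Pi)$ in both orders. Conditioning on $x$ gives

$$\mathrm{KL}(J_k\|\Pi)=H_{k+1}+D_k.$$

Now condition on $y$. The two $y$-marginals arise from $\nu_k$ and $\pi$ through the same Gaussian kernel, so their relative entropy is at most $H_k$. The conditional law of $x_{k+1}$ given $y_k=y$ is a mixture of the laws $R_{y,\tau_k}$. Convexity and (5) yield

$$H_{k+1}+D_k\le H_k+2\theta^2\mu^2/K^2.$$

Sum over $k$, and use $H_{N+1}\ge0$ and $H_1/N\le\theta^2\mu^2/K^2$. ∎

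LEMMA 4.3 *Every admissible field $V$ satisfies $\mathbb E\,\nabla f(\hat x)^\top V(\hat x)\le\varepsilon\delta$.*

*Proof.* Let $q$ be the density of (4). It is locally Lipschitz, and almost everywhere

$$-\nabla q(x)=q(x)\Big(\frac{\mathbf 1_{\{F(x)>\tau\}}\nabla F(x)}T+\frac{x-y}{\sigma^2}\Big).$$

In particular, $\nabla q$ is integrable. Let $\chi$ be a smooth compactly supported function with values in $[0,1]$ that equals one near the origin, and put $\chi_r(x)=\chi(x/r)$. Then

$$-\int\nabla(\chi_rq)^\top V\,dx=\int\chi_rq\operatorname{div}V\,dx\le n.$$

Since $V$ is bounded, letting $r\to\infty$ gives $-\int\nabla q^\top V\,dx\le n$.

We average this inequality over $(y_k,\tau_k)$. On the event $F(x_{k+1})\le\tau_k$ we use $\nabla F^\top V\le K\delta$ and (5). With $\psi(x,y)=(y-x)^\top V(x)$, we obtain

$$\mathbb E\,\nabla F(x_{k+1})^\top V(x_{k+1})\le nT+\frac{2\mu^2\delta}K+\frac T{\sigma^2}\,\mathbb E\,\psi(x_{k+1},y_k).\tag{7}$$

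Under $\nu_{k+1}(dx)\,\mathcal N(x,\sigma^2I)(dy)$, and conditionally on $x$, the variable $\psi$ is a centred Gaussian with variance at most $\sigma^2\delta^2$. By (F2),

$$\lambda\,\mathbb E\,\psi(x_{k+1},y_k)\le D_k+\lambda^2\sigma^2\delta^2/2\qquad\text{for all }\lambda>0.$$

Hence $\mathbb E\,\psi(x_{k+1},y_k)\le\sigma\delta\sqrt{2D_k}$. We have $T/\sigma=K/\theta$. By Lemma 4.2 and the concavity of the square root, the last term of (7) therefore averages over $k$ to at most $\sqrt6\,\mu\delta$.

Finally, $nT=\mu\delta$, $2\mu/K\le1/3$, and $\|\nabla F-\nabla f\|\le\mu$. Thus

$$\mathbb E\,\nabla f(\hat x)^\top V(\hat x)\le\big(1+\tfrac13+\sqrt6+1\big)\mu\delta<5\mu\delta=\varepsilon\delta.\qquad∎$$

The next lemma is the only step of the proof in which a splitting occurs.

LEMMA 4.4 *For every splitting $f=g-h$ there are admissible fields $V_\eta$, $\eta>0$, such that*

$$\liminf_{\eta\downarrow0}\nabla f(x)^\top V_\eta(x)\ge\Gamma_\delta(x)$$

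*at every point where $g$ and $h$ are differentiable.*

*Proof.* Let $g_\eta$ and $h_\eta$ be the convolutions of $g$ and $h$ with a smooth probability density supported in the ball of radius $\eta$ about the origin. These functions are smooth and convex. For $\|w\|<\delta$ put

$$b(w)=-\ln\big(1-\|w\|^2/\delta^2\big).$$

This barrier is nonnegative, has a positive definite Hessian, and tends to infinity at the boundary. Hence the function

$$z\mapsto g_\eta(z)-\nabla h_\eta(x)^\top z+\eta\,b(z-x)$$

has a unique minimizer $z_\eta(x)$ in the open ball of radius $\delta$ about $x$. It is characterized by

$$\nabla g_\eta(z_\eta)-\nabla h_\eta(x)+\eta\nabla b(z_\eta-x)=0.$$

Write $C=\eta\nabla^2b(z_\eta-x)\succ0$. By the implicit function theorem, $z_\eta$ is smooth, with Jacobian

$$z_\eta'(x)=\big(\nabla^2g_\eta(z_\eta)+C\big)^{-1}\big(\nabla^2h_\eta(x)+C\big).$$

Both factors are symmetric and positive definite, so $\operatorname{tr}z_\eta'(x)\ge0$. Thus $V_\eta(x)=x-z_\eta(x)$ is admissible.

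Fix a point $x$ where $g$ and $h$ are differentiable, and put $\varphi(z)=g(z)-\nabla h(x)^\top z$. By the upper semicontinuity of $\partial h$, we have $\nabla h_\eta(x)\to\nabla h(x)$. Consequently, $g_\eta(z)-\nabla h_\eta(x)^\top z$ tends to $\varphi(z)$ uniformly on the closed ball. Since $b\ge0$, every $z$ in the open ball satisfies

$$\varphi(z_\eta(x))\le\varphi(z)+\eta\,b(z-x)+o(1).$$

So $\varphi(z_\eta(x))$ tends to the minimum of $\varphi$ over the closed ball. The function $\varphi$ is convex and $\nabla\varphi(x)=\nabla f(x)$. Therefore

$$\nabla f(x)^\top V_\eta(x)\ge\varphi(x)-\varphi(z_\eta(x))\longrightarrow\Gamma_\delta(x).\qquad∎$$

LEMMA 4.5 *There is an admissible field $V$ such that $\nabla f(x)^\top V(x)\ge\delta\operatorname{dist}(0,\partial_{2\delta}f(x))$ wherever $f$ is differentiable.*

*Proof.* The map $\partial_\delta f$ has compact convex values and a closed graph, so its shortest element $\xi(x)$ is a Borel function of $x$. Put $d=\xi/\|\xi\|$, with $d=0$ where $\xi=0$. Let $\kappa$ be the uniform probability density on the ball of radius $\delta$ about the origin, and set $V=\delta\,(d*\kappa)$.

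Clearly $\|V\|\le\delta$. The distributional gradient of $\kappa$ is a measure of total variation $n/\delta$, the ratio of the surface area of the ball to its volume. Hence $V$ is Lipschitz and $|\operatorname{div}V|\le n$ almost everywhere.

If $\|z-x\|\le\delta$, then $\nabla f(x)\in\partial_\delta f(z)\subset\partial_{2\delta}f(x)$. The projection property of $\xi(z)$ gives

$$\nabla f(x)^\top d(z)\ge\|\xi(z)\|\ge\operatorname{dist}(0,\partial_{2\delta}f(x)).$$

Averaging over $z$ completes the proof. ∎

THEOREM 4.6 *Let Assumptions 1 and 2 hold, and let $\delta>0$ and $0<\varepsilon\le L$. The expected number of function evaluations in Algorithm 3.1 is at most*

$$5N=O\Big(\frac{nL^2(\Delta+L\delta)}{\delta\varepsilon^3}\,\ln\frac{2L}\varepsilon\Big).$$

*Its output satisfies*

$$\mathbb E\,\Gamma^{g,h}_\delta(\hat x)\le\varepsilon\delta\qquad\text{for every splitting }f=g-h,\tag{8}$$

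*and also $\mathbb E\operatorname{dist}(0,\partial_{2\delta}f(\hat x))\le\varepsilon$.*

*Proof.* By Lemma 4.1, an iteration uses one evaluation for the level and on average fewer than four for the trial points. The order of $N$ follows from (3).

Fix a splitting and take the fields of Lemma 4.4 with $\eta=1/j$. Almost surely, $g$ and $h$ are differentiable at $\hat x$. Since $\nabla f^\top V_{1/j}\ge-L\delta$, Fatou's lemma and Lemma 4.3 give

$$\mathbb E\,\Gamma_\delta(\hat x)\le\liminf_{j\to\infty}\mathbb E\,\nabla f(\hat x)^\top V_{1/j}(\hat x)\le\varepsilon\delta.$$

The last assertion follows from Lemmas 4.3 and 4.5. ∎

*Remark 3* The splitting in (8) is arbitrary but fixed. It may not be chosen after $\hat x$ has been drawn. For each splitting and each $\beta\in(0,1)$, Markov's inequality gives $\Gamma_\delta(\hat x)\le\varepsilon\delta/\beta$ with probability at least $1-\beta$. The method does not compute the gap and provides no certificate for it.

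Choosing different splittings in (8) shows that the method adapts to structure of which it has not been told.

COROLLARY 4.7 *Under the assumptions of Theorem 4.6, the output has the following properties, where $\rho>0$.*

*(i) Let $f=\min_jf_j$ for finitely many convex functions that differ by affine functions. In expectation, a piece active at $\hat x$ can be decreased by at most $\varepsilon\delta$ within distance $\delta$, whatever the number of pieces.*

*(ii) If $f-\frac\rho2\|\cdot\|^2$ is concave, then $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon+\rho\delta/2$.*

*(iii) If $f+\frac\rho2\|\cdot\|^2$ is convex and $P(x)$ minimizes $f+\rho\|\cdot-x\|^2$, then $\mathbb E\|\hat x-P(\hat x)\|\le\delta+2\varepsilon/\rho$.*

*Proof.* For (i), take $g=f_1$ and $h=\max_j(f_1-f_j)$. Every active piece is then an upper model.

For (ii), take $g=\frac\rho2\|\cdot\|^2$. Then $\Gamma_\delta(x)\ge\delta\|\nabla f(x)\|-\rho\delta^2/2$ at points of differentiability.

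For (iii), take $h=\rho\|\cdot\|^2$. The model is $f+\rho\|\cdot-x\|^2$, which is $\rho$-strongly convex. If $r=\|x-P(x)\|>\delta$, convexity gives $\Gamma_\delta(x)\ge(\delta/r)\rho r^2/2$. In all cases, $r\le\delta+2\Gamma_\delta(x)/(\rho\delta)$. ∎

## 5. Lower Bounds

We now examine whether the dependence on $n$ and the use of randomness are necessary. Throughout this section, $x_0=0$ and $\delta=1$. An oracle is *local* if its answer at $x$ is the same for any two functions that agree near $x$. An example is the oracle returning $f(x)$ and all of $\partial f(x)$.

We state the bounds for a fixed budget of calls. Since $\Gamma_1\le L$, stopping a method at a constant multiple of its expected cost extends them to expected costs, with other constants.

**Function values.** For methods of the type considered above, linear growth in $n$ is optimal. The argument is the usual one for linear measurements.

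PROPOSITION 5.1 *For every randomized method using at most $n/2$ function values there is a unit vector $a$ such that $\mathbb E\,\Gamma_1(\hat x)\ge1/4$ for $f=g=\|\cdot-a\|$ and $h=0$.*

*Proof.* Here $\Gamma_1(x)=\min\{1,\|x-a\|\}$. Draw $a$ uniformly from the unit sphere and fix the random choices of the method. The value $f(x)$ carries the same information as $a^\top x$. We may thus assume that the method observes the components of $a$ along $Q=\lfloor n/2\rfloor$ adaptively chosen orthonormal vectors.

Given the first $j$ observations, the remaining component $a_\perp$ is uniform on a sphere in the orthogonal complement. The next observation therefore multiplies $\mathbb E\|a_\perp\|^2$ by $(n-j-1)/(n-j)$. At the end, $\mathbb E\|a_\perp\|^2=1-Q/n\ge1/2$.

With conditional probability at least $1/2$ we have $\hat x^\top a_\perp\le0$, and then $\Gamma_1(\hat x)\ge\|a_\perp\|\ge\|a_\perp\|^2$. So the claimed bound holds on average over $a$, and hence for some $a$. ∎

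**Deterministic methods.** The next result applies to the SMDB and to every other deterministic bundle method, however it splits its data. We adapt the lower bounds for Goldstein stationarity of Kornowski [18] and of Ding and Yuan [7]. The choice of a direction and the minimum of penalized affine functions come from these works. We add an invariance along one direction, which controls the upper model.

THEOREM 5.2 *Suppose that a deterministic method makes at most $Q$ calls to a local oracle, where $Q+2\le e^{(n-1)/16}$. Then there are a $14$-Lipschitz function $f$ with $f(0)-\inf f\le1$ and a splitting of $f$ for which $\Gamma_1(\hat x)\ge1/\sqrt2$.*

*Proof.* Answer each query $x'$ as if the objective were $e_1^\top(x-x')$, where $e_1$ is the first coordinate vector. Let $x^1,\dots,x^l$ be the distinct points among the origin, the queries and the output. Then $l\le Q+2$. By (F3) and a union bound, there is a unit vector $v\perp e_1$ with

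$$|v^\top(x^i-x^j)|\le\tfrac12\|x^i-x^j\|\qquad\text{for all }i,j.$$

Put $d=v-e_1$ and $Px=x-(v^\top x)d$. Then $\|d\|=\sqrt2$, $v^\top d=1$ and $Pd=0$. Let $u^i=Px^i$ and $c_i=v^\top x^i$. We have

$$\|u^i-u^j\|\ge\big(1-\tfrac{\sqrt2}2\big)\|x^i-x^j\|\ge\tfrac14\|x^i-x^j\|.$$

Hence the points $u^i$ are distinct and $|c_i-c_j|\le2\|u^i-u^j\|$. Choose $r>0$ with $4r<\|u^i-u^j\|$ for all $i\ne j$, and define

$$\varphi_i(u)=c_i+e_1^\top(u-u^i)+4\big(\|u-u^i\|-r\big)_+,$$

$$f_0(x)=-v^\top x+\min_i\varphi_i(Px),\qquad f=\max\{f_0,-1\}.$$

The Lipschitz constant of $f$ is at most $1+5(1+\sqrt2)<14$. For $j\ne i$,

$$\varphi_j(u^i)\ge c_i+\|u^i-u^j\|-4r>c_i=\varphi_i(u^i).$$

Since $e_1^\top Pw=e_1^\top w+v^\top w$, it follows that $f(x)=e_1^\top(x-x^i)$ near $x^i$. Thus $f$ is consistent with all the answers, and $f(0)=f(\hat x)=0$.

The functions

$$h(x)=\max_j\sum_{i\ne j}\varphi_i(Px),\qquad g(x)=\max\Big\{-v^\top x+\sum_i\varphi_i(Px),\ h(x)-1\Big\}$$

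form a splitting of $f$. As $h$ is constant along $d$, every upper model at $\hat x$ agrees with $f$ on the line $\hat x+\mathbb Rd$. On this line, $f(\hat x+\lambda d)=\max\{-\lambda,-1\}$. Taking $\lambda=1/\sqrt2$ proves the claim. ∎

**Randomized methods with subgradients.** The components in Theorem 5.2 may have large Lipschitz constants. Suppose instead that both are $\Lambda$-Lipschitz and have their own first-order oracles, and let $\varepsilon\le\Lambda$. Then the cost is dimension-free. Indeed, a small random perturbation makes $h$ differentiable at the current point, and $O(\Lambda^2/\varepsilon^2)$ projected subgradient steps minimize the model on the ball to accuracy $\varepsilon\delta/4$. This either proves $\Gamma_\delta\le\varepsilon\delta$ or decreases $f$ by at least $\varepsilon\delta/2$.

No black-box method has such a bound. To show this, we hide example (1) at the minimizer of a univariate function. Nested intervals are a classical device [26], and hiding a direction behind a hard univariate problem follows [19].

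THEOREM 5.3 *There is a constant $c>0$ such that the following holds for all sufficiently large $n$. For every randomized method making at most $c\ln n/\ln\ln n$ calls to a local oracle, there is a function with a splitting $f=g-h$ such that $f$, $g$ and $h$ are $4$-Lipschitz, $f(0)-\inf f\le7$, and $\mathbb E\,\Gamma_1(\hat x)\ge1/52$.*

*Proof.* Let $M$ be the largest integer with $(28M)^M\le n^{1/4}$, so that $M=\Theta(\ln n/\ln\ln n)$. We count the output as a query and choose $c$ so that there are at most $M/8$ queries.

*The univariate function.* Take independent uniform signs $\omega_1,\dots,\omega_M$. Put $c_0=b_0=0$ and

$$r_j=(28M)^{-j},\qquad c_j=c_{j-1}+2\omega_jr_j,\qquad b_j=b_{j-1}+4r_j,\qquad I_j=[c_j-r_j,\,c_j+r_j].$$

The intervals $I_j$ are nested, and the two candidates for $I_j$ inside $I_{j-1}$ are disjoint. Also $|c_j|\le2/27$ and $b_j\le4/27$. Define

$$\ell_j(t)=\Big(1+\frac{M-j}{4M}\Big)|t-c_j|+b_j,\qquad\Psi=\max_{0\le j\le M}\ell_j.$$

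Then $\Psi$ is convex and $\frac54$-Lipschitz, and $0\le\Psi(t)\le\frac54|t|+1$. For $t\notin I_{j-1}$,

$$\ell_j(t)-\ell_{j-1}(t)\le-\frac{r_{j-1}}{4M}+\frac52r_j+4r_j<0.$$

Hence, outside $I_j$, the function $\Psi$ is determined by $\omega_1,\dots,\omega_j$.

Since $|c_M-c_{j-1}|\le3r_j$, we also have $\ell_j(c_M)-\ell_{j-1}(c_M)\ge4r_j-\frac{15}4r_j>0$. So $\Psi=\ell_M$ near $c_M$. The slopes of $\Psi$ therefore lie in $[-\frac54,-1]$ to the left of $c_M$ and in $[1,\frac54]$ to the right. It follows that $\psi(t)=\Psi(t)-|t-c_M|$ is convex and $\frac14$-Lipschitz, with $\psi(c_M)=b_M$.

*The objective.* Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$. Let $v$ be uniform on the unit sphere of $\mathbb R^{n-1}$ and independent of the signs. With $u=t-c_M$ and $s=v^\top y$, set

$$h(x)=|u+s|,\qquad g(x)=\max\big\{\psi(t)+|2u+s|,\ h(x)+2\|x\|-6\big\}.$$

Then

$$f(x)=\max\big\{\psi(t)+|2u+s|-|u+s|,\ 2\|x\|-6\big\}.$$

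All three functions are $4$-Lipschitz. The first entry of the last maximum is at most $\Psi(t)$, with equality if $|s|<|u|$. In particular, $f(0)\le1$ and $f\ge-6$. Moreover, $f$ agrees with

$$f^*(x)=\max\{\Psi(t),\ 2\|x\|-6\}$$

on the open set $U=\{|s|<|u|\}\cup\{\|x\|>10\}$. The function $f^*$ does not depend on $v$.

*The gap on $U$.* Let $x\in U$, and choose $\kappa\in\{-1,1\}$ with $h(x)=\kappa(u+s)$. Then $p=\kappa(1,v)\in\partial h(x)$, and the upper model is the function $g-\kappa(u+s)$. At $z=(c_M-\kappa,\,2\kappa v)$ we have $\|z\|<5/2$, $2u+s=0$ and $\kappa(u+s)=1$. Thus $g(z)\le1/2$ and $m_{x,p}(z)\le-1/2$. By the convexity of the model,

$$\Gamma_1(x)\ge\frac{f^*(x)+1/2}{\|x\|+3}\ge\frac1{26}.$$

Here we used $f^*(x)\ge0$ for $\|x\|\le10$, and $f^*(x)\ge2\|x\|-6$ otherwise.

*The queries stay in $U$.* Run the method on $f^*$. After each query $(t,y)$, reveal signs by the following rule: while exactly $j<M$ signs are known and $t\in I_j$, reveal $\omega_{j+1}$. The revealed signs determine the answer, and the others remain independent and uniform.

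After a new sign is revealed, $t$ lies in the new interval with probability at most $1/2$. So a query reveals at most two new signs on average. A query with $t\in I_M$ forces all $M$ signs to be revealed. By Markov's inequality, such a query occurs with probability at most $1/4$. If there is none, every query has $|u|>r_M\ge n^{-1/4}$.

The run on $f^*$ is independent of $v$. By (F3), the probability that some query with $\|x\|\le10$ has $|s|\ge n^{-1/4}$ is at most $2M\exp\big(-(n-1)/(200\sqrt n)\big)$. This is at most $1/4$ for large $n$.

Thus, with probability at least $1/2$, all queries lie in $U$. In that case the runs on $f$ and $f^*$ coincide and $\Gamma_1(\hat x)\ge1/26$. Hence some fixed choice of the signs and of $v$ gives $\mathbb E\,\Gamma_1(\hat x)\ge1/52$. ∎

## 6. Conclusions

For a Lipschitz objective that is bounded below, the DC gap of any fixed splitting can be made small in expectation from function values alone. The storage and the expected number of evaluations are linear in $n$, and the bound contains no constant of the splitting. The concave part need not be identified because it contributes to the divergence of the DCA map with a favourable sign.

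Not knowing the splitting still has a price. Deterministic methods need exponentially many calls on this class, and randomized subgradient methods lose the dimension-free bound that Lipschitz components with their own oracles provide.

Two questions remain open. For randomized methods with subgradients, the optimal dependence on the dimension at a small constant accuracy lies between $\ln n/\ln\ln n$ and $n$. For methods using function values, we have not shown that the dependence on $\varepsilon$ is optimal. Our results are worst-case bounds, and we have not tested the method numerically.
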